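\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{\bf Optimal linear secret sharing on graphs of girth five, and optimal secret sharing on threshold graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stinson's construction turns a fractional cover of a graph by complete multipartite subgraphs into a secret sharing scheme. Csirmaz and Tardos proved that on trees no scheme does better. We show how to reverse the construction, extracting from a scheme a cover in which no vertex weighs more than its share. For linear schemes, over any finite field and with secrets of any length, this works on every graph of girth at least five, and more generally on every triangle-free graph avoiding two induced subgraphs on six vertices. For unrestricted schemes it works on all threshold graphs and chain graphs. In each case the optimal information rate is determined exactly and can be computed in polynomial time. In particular, the best linear scheme on any $d$-regular graph of girth at least five has load exactly $(d+1)/2$. On graphs of girth at least five the bound extends to nonlinear schemes in which each edge recovers the secret with one message as long as the secret; for other nonlinear schemes it remains open.

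\medskip
\noindent{\bf Keywords. } Secret sharing; information rate; girth; threshold graph; fractional cover; linear scheme.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $G$ be a finite simple graph without isolated vertices. A {\em secret sharing scheme on $G$} consists of finite random variables: a secret $\xi$ of positive entropy, and a share $S_v$ for each vertex $v$. The two shares on any edge must determine $\xi$, while the shares on any independent set must be jointly independent of $\xi$. The {\em size} of the share of $v$ is $f(v)=H(S_v)/H(\xi)$, and the largest size is the {\em load}. The infimum $\sigma(G)$ of the possible loads is the {\em information complexity} of $G$; its reciprocal is the information rate.

A scheme is {\em linear} if the secret and the shares are linear images of a uniform random vector over a finite field. The secret may have any dimension, so this includes the schemes often called multilinear. We write $\lambda(G)$ for the infimum of the loads of linear schemes. More generally, a scheme is {\em abelian} if the secret and the shares are homomorphic images of a uniform element of a finite abelian group, see \cite{jk}.

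Exact values are known for few families; a recent list is in \cite{hc}. Csirmaz and Tardos \cite{ct} proved that a tree has $\sigma=\lambda=2-1/c$, where $c$ is the maximum size of a {\em core}: a connected vertex set each of whose members has a neighbor outside it. The optimal scheme comes from a cover by stars. Stars are also optimal for certain graphs of girth at least six with no adjacent vertices of degree three or more \cite{cl1}, for a number of small graphs of girth at least five \cite{hl}, and for specially built graphs whose order is at least exponential in their degree \cite{bsdv,cl2,gl}. Hypercubes were settled in \cite{cube}. For linear schemes on an arbitrary graph of girth at least five, the method of Beimel, G\'al and Paterson \cite{bgp}, see also \cite{bbpt}, bounds the total size of the shares from below by roughly the number of edges. It does not give the exact load.

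Our results are stated in terms of covers.

\begin{definition}\label{def:cover}\rm
A {\em cover} of $G$ is a finite family of complete multipartite subgraphs, not necessarily induced, with positive weights, such that the members containing any given edge have total weight at least $1$. The {\em weight of a vertex} is the total weight of the members containing it. The {\em cover rate} $\mu(G)$ is the least possible value of the largest vertex weight. Allowing only stars gives the {\em star cover rate} $s(G)$. A scheme {\em dominates} a cover if each vertex $v$ has weight at most $f(v)$.

A {\em domino} is a six-cycle with a chord joining two opposite vertices. A {\em twin pentagon} is a five-cycle with a sixth vertex joined to two nonadjacent vertices of the cycle. We call a graph {\em laminar} if it has no triangle, no induced domino and no induced twin pentagon.
\end{definition}

Stinson \cite{stinson} proved that every cover with rational weights yields a linear scheme whose share sizes are at most the vertex weights. Hence
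\begin{equation}\label{eq:stinson}
 \sigma(G)\le\lambda(G)\le\mu(G)\le s(G).
\end{equation}
We prove converses of this theorem. As they hold at all vertices simultaneously, they also determine the optimal average share size and every other tradeoff between the participants.

\begin{theorem}\label{thm:laminar}
Every abelian scheme, and so every linear scheme, on a laminar graph $G$ dominates a cover. Consequently $\lambda(G)=\mu(G)$. If $G$ has girth at least five, then
$$\lambda(G)=s(G).$$
\end{theorem}

Besides the graphs of girth at least five, the laminar graphs include all bipartite graphs without an induced domino, and these can be dense. Some hypothesis is needed: there are bipartite graphs with $\lambda\le3$ and $\mu$ arbitrarily large (Section~\ref{sec:laminar}). For stars the girth bound is sharp, as the four-cycle has $\lambda=1$ and $s=3/2$.

The formula $2-1/c$ generalizes as well. A {\em wrapped core} of $G$ is a finite connected graph $C$ with a homomorphism to $G$ that maps the neighbors of each vertex injectively to a proper subset of the neighbors of its image. When $G$ is a tree such a map is injective, and we recover the cores.

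\begin{corollary}\label{cor:core}
If $G$ has girth at least five, then
$$\lambda(G)=1+\max_C\frac{|E(C)|}{|V(C)|},$$
where $C$ runs over the wrapped cores of $G$. If this value is below $2$, it equals $2-1/c$ for an integer $c$. If $G$ is also $d$-regular, then $\lambda(G)=(d+1)/2$.
\end{corollary}

For girth at least five we can say more about nonlinear schemes. A {\em decoding message} for an edge is a function of the share of one endpoint which, together with the share of the other endpoint, determines $\xi$. Its entropy is at least $H(\xi)$. We write it as $(1+\varepsilon)H(\xi)$ and call $\varepsilon$ the {\em excess}. In a linear scheme $\xi=L(S_u)+L'(S_v)$ for suitable linear maps, and $L(S_u)$ is a decoding message with no excess.

\begin{theorem}\label{thm:girth}
Let $G$ have girth at least five. Take any scheme on $G$, and for each edge $e$ any decoding message, of excess $\varepsilon_e$. Then $G$ has a cover by stars in which each vertex $v$ has weight at most
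$$f(v)+\frac12\sum_{e\ni v}\varepsilon_e .$$
In particular, if every edge has a decoding message with no excess, then the load is at least $s(G)$.
\end{theorem}

We do not know whether the excess term can be dropped, that is, whether $\sigma(G)=s(G)$ for every graph of girth at least five.

Our last theorem puts no restriction on the scheme. Suppose the vertex set is partitioned as $A\cup B$, where $A$ is independent and the neighborhoods of its vertices are linearly ordered by inclusion. The graph is a {\em chain graph} if $B$ is independent, and a {\em threshold graph} if $B$ is a clique. Threshold graphs include the graphs of the weighted threshold structures whose minimal qualified sets are pairs. For these, Morillo, Padr\'o, S\'aez and Villar \cite{mpsv} gave schemes of logarithmic load; see also \cite{shf}.

\begin{theorem}\label{thm:threshold}
Every scheme on a threshold graph or a chain graph $G$ dominates a cover. Consequently
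$$\sigma(G)=\lambda(G)=\mu(G).$$
In both families the maximum of $\sigma$ over graphs with at most $n$ vertices is $\frac12\log_2n+O(1)$.
\end{theorem}

For example, a triangle with a pendant edge is a threshold graph. It is used in \cite{ct} to show that neither cores nor stars give the right value in general.

Section~\ref{sec:general} collects three lemmas valid for all graphs. Theorems~\ref{thm:girth}, \ref{thm:laminar} and \ref{thm:threshold} are proved in Sections~\ref{sec:girth}, \ref{sec:laminar} and \ref{sec:threshold}. Section~\ref{sec:alg} shows that the optimal loads in Theorems~\ref{thm:laminar} and \ref{thm:threshold} can be computed in polynomial time.

\section{Schemes and covers on general graphs}\label{sec:general}

When a scheme is given, we choose the base of logarithms so that $H(\xi)=1$. Inside an entropy or a mutual information, a vertex or a set of vertices stands for its shares. We write $N(X)$ for the set of vertices having a neighbor in $X$.

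The first lemma is a standard form of the entropy method.

\begin{lemma}\label{lem:edge}
If $uv$ is an edge, and both $F\cup\{u\}$ and $F\cup\{v\}$ are independent, then $I(u;v\mid F,\xi)\ge1$.
\end{lemma}
\begin{IEEEproof}
Since $I(u;\xi\mid F)=0$, we have
$$I(u;v\mid F,\xi)=I(u;v,\xi\mid F)\ge I(u;\xi\mid F,v).$$
The last term is $H(\xi\mid F,v)-H(\xi\mid F,u,v)=1$.
\end{IEEEproof}

All covers extracted from schemes will come from the next lemma.

\begin{lemma}\label{lem:round}
Let $K_1,\dots,K_m$ be complete multipartite subgraphs of $G$. Suppose the numbers $T_v(t)\ge0$ satisfy
\begin{equation}\label{eq:min}
 \sum_{t:\,uv\in E(K_t)}\min\{T_u(t),T_v(t)\}\ge1
\end{equation}
for every edge $uv$. Then there is a cover by subgraphs of the $K_t$ in which each $v$ has weight at most $\sum_tT_v(t)$.
\end{lemma}
\begin{IEEEproof}
For $z>0$ let $K_{t,z}$ be the subgraph of $K_t$ induced by its vertices with $T_v(t)\ge z$. For fixed $t$ only finitely many graphs arise. Discard those without edges; the others are complete multipartite. Give each of them the length of the interval of those $z$ that produce it as its weight. The index $t$ then contributes $\min\{T_u(t),T_v(t)\}$ to each edge $uv$ of $K_t$, and at most $T_v(t)$ to each vertex $v$.
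\end{IEEEproof}

\begin{lemma}\label{lem:star}
A cover by stars with vertex weights at most $w(v)$ exists if and only if there are numbers $b(v,e)\ge0$, for $v\in e$, such that
\begin{align}
 b(u,e)+b(v,e)&\ge1 &&\text{for each edge } e=uv,\label{eq:b1}\\
 1+\sum_{e\ni v,\ e\ne g}b(v,e)&\le w(v) &&\text{for each $v$ and edge } g\ni v.\label{eq:b2}
\end{align}
Moreover, $s(G)=1+\max|E(C)|/|V(C)|$, with the maximum taken over the wrapped cores of $G$.
\end{lemma}
\begin{IEEEproof}
Given a cover, fix a center for each star. Let $b(v,e)$ be the total weight of the stars that contain $e$ and are not centered at $v$. Then (\ref{eq:b1}) holds. For any $g\ni v$, the stars centered at $v$ weigh at least $1-b(v,g)$, and the other stars through $v$ weigh $\sum_{e\ni v}b(v,e)$. This gives (\ref{eq:b2}).

Conversely, decrease the numbers $b$ until (\ref{eq:b1}) is an equality. Apply Lemma~\ref{lem:round} to the full stars $K_v$, one for each vertex $v$. Set $T_u(v)=b(u,uv)$ for $u\in N(v)$, let $T_v(v)$ be the largest of these numbers, and let all other values be $0$. The vertex $v$ gets weight at most
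$$\max_{g\ni v}\,(1-b(v,g))+\sum_{e\ni v}b(v,e)\le w(v).$$

Thus $s(G)$ is the least constant $w$ for which (\ref{eq:b1}) and (\ref{eq:b2}) are feasible. By linear programming duality, $s(G)-1$ is the maximum of $\sum z(e)/\sum y(v,g)$ over nonnegative integers $y(v,g)$ and $z(e)$, with $y\ne0$, subject to
$$z(e)\le\sum_{g\ni v,\ g\ne e}y(v,g)\qquad\text{whenever }v\in e.$$
Given such integers, take $y(v,g)$ copies of $v$ labeled $g$. For each edge $e=uv$ insert a matching of size $z(e)$ between the copies of $u$ and the copies of $v$ not labeled $e$. Each component of the resulting graph is a wrapped core, and one of them has edge-to-vertex ratio at least $\sum z/\sum y$. Conversely, given a wrapped core, label each vertex by an edge at its image that it does not use. Counting the vertices by image and label, and the edges by image, gives feasible $y$ and $z$.
\end{IEEEproof}

\section{Schemes on graphs of girth at least five}\label{sec:girth}

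Here we prove Theorem~\ref{thm:girth} and Corollary~\ref{cor:core}. The girth enters through one fact, also used in \cite{bgp}: the other neighbors of the two ends of an edge form an independent set. The following inequality is of Ingleton type. The decoding message takes the place of the common information used for linear schemes, for instance in \cite{fkmp}.

\begin{lemma}\label{lem:key}
Let $G$ have girth at least five, and let the edge $xy$ have a decoding message of excess $\varepsilon$. For all $X\subseteq N(y)\setminus\{x\}$ and $Y\subseteq N(x)\setminus\{y\}$,
$$I(x;y\mid X,\xi)+I(x;y\mid Y,\xi)\ge1-\varepsilon .$$
\end{lemma}
\begin{IEEEproof}
The sets $X\cup\{x\}$, $Y\cup\{y\}$ and $X\cup Y$ are independent. By symmetry we may assume that the message $M$ is a function of the share of $x$. We have $I(M;\xi\mid y)=1$, so
$$H(M\mid y,\xi)=H(M\mid y)-1\le\varepsilon .$$
The pair $(M,X)$ is independent of $\xi$. Therefore
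\begin{align*}
 H(M\mid X)&=H(M\mid X,\xi)\\
 &=I(M;y\mid X,\xi)+H(M\mid y,X,\xi)\\
 &\le I(x;y\mid X,\xi)+\varepsilon .
\end{align*}
Next, $(M,y)$ determines $\xi$, and $I(\xi;y\mid Y)=0$. Therefore
\begin{align*}
 H(\xi\mid M,Y)&=I(\xi;y\mid M,Y)\le I(\xi,M;y\mid Y)\\
 &=I(M;y\mid Y,\xi)\le I(x;y\mid Y,\xi).
\end{align*}
Add the two estimates and use
$$1=H(\xi\mid X,Y)\le H(M\mid X)+H(\xi\mid M,Y).$$
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:girth}]
For an edge $e=uv$ put
$$\beta(v,e)=\min_{X\subseteq N(v)\setminus\{u\}}I(u;v\mid X,\xi)$$
and $b(v,e)=\beta(v,e)+\varepsilon_e/2$. Lemma~\ref{lem:key} gives (\ref{eq:b1}).

Now fix $v$ and an edge $g\ni v$. List the neighbors of $v$ as $u_1,\dots,u_d$ with $g=vu_1$. The chain rule gives
\begin{align*}
 f(v)&\ge\sum_{i=1}^dI(u_i;v\mid u_1,\dots,u_{i-1},\xi)\\
 &\ge1+\sum_{e\ni v,\ e\ne g}\beta(v,e),
\end{align*}
where the first term was bounded by Lemma~\ref{lem:edge} with $F=\emptyset$. So (\ref{eq:b2}) holds with $w(v)=f(v)+\frac12\sum_{e\ni v}\varepsilon_e$, and Lemma~\ref{lem:star} supplies the cover.
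\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:core}]
Linear schemes have decoding messages with no excess, so $\lambda(G)=s(G)$ by Theorem~\ref{thm:girth} and (\ref{eq:stinson}). The formula is then Lemma~\ref{lem:star}. If the value is below $2$, an optimal $C$ is connected and has fewer edges than vertices. It is a tree, and the value is $2-1/|V(C)|$.

Let $G$ be $d$-regular. Taking all $b(v,e)=1/2$ gives $s(G)\le(d+1)/2$. In the other direction, (\ref{eq:b1}) forces the average of the $b(v,e)$ to be at least $1/2$. Averaging (\ref{eq:b2}) over all pairs $(v,g)$ then gives $s(G)\ge1+(d-1)/2$.
\end{IEEEproof}

\section{Linear complexity of laminar graphs}\label{sec:laminar}

In this section we prove Theorem~\ref{thm:laminar}. We show that whenever an edge recovers the secret, the computation splits into one part for each maximal complete bipartite subgraph through the edge, and both endpoints know each part.

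Let $G$ be laminar. A {\em biclique} is an unordered pair of nonempty vertex sets, its {\em sides}, that are completely joined to each other. The sides are independent, as there are no triangles. In a maximal biclique each side is the set of all common neighbors of the other. So for two maximal bicliques, written with ordered sides as $(P,Q)$ and $(P',Q')$, we have $P\subseteq P'$ exactly when $Q\supseteq Q'$.

For bipartite graphs the next lemma is part of the structure theory of \cite{avj}.

\begin{lemma}\label{lem:chain}
For an edge $uv$, the maximal bicliques $(P,Q)$ with $u\in P$ and $v\in Q$ are linearly ordered by inclusion of $P$.
\end{lemma}
\begin{IEEEproof}
Suppose $x_1\in P_1\setminus P_2$ and $x_2\in P_2\setminus P_1$. By maximality, some $y_2\in Q_2$ is not adjacent to $x_1$, and some $y_1\in Q_1$ is not adjacent to $x_2$. The vertices $u,x_1,x_2$ are distinct and lie in $N(v)$. The vertices $v,y_1,y_2$ are distinct and lie in $N(u)$. These two neighborhoods are disjoint independent sets. Thus the six vertices induce a domino with chord $uv$, a contradiction.
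\end{IEEEproof}

Fix a vertex $u$, and write each maximal biclique containing $u$ as $(P,Q)$ with $u\in P$. By Lemma~\ref{lem:chain}, any two of the sets $Q$ are nested or disjoint. The largest is $N(u)$. Inclusion of the sets $Q$ therefore arranges these bicliques in a rooted tree $\mathcal T_u$, whose root has $Q=N(u)$. If $(P',Q')$ is a child of $(P,Q)$, then $P\subsetneq P'$ and $Q'\subsetneq Q$. We call
$$\bigl(N(Q')\setminus P\bigr)\cup\bigl(N(P)\setminus Q'\bigr)$$
the {\em fringe} of this parent--child pair.

\begin{lemma}\label{lem:fringe}
Every fringe is independent.
\end{lemma}
\begin{IEEEproof}
Suppose $x\in N(Q')\setminus P$ is adjacent to $y\in N(P)\setminus Q'$. Choose a neighbor $q\in Q'$ of $x$ and a neighbor $p\in P$ of $y$. Extend the biclique $(\{p,x\},\{q,y\})$ to a maximal biclique $(P'',Q'')$. By Lemma~\ref{lem:chain} for the edge $pq$, it is comparable with both $(P,Q)$ and $(P',Q')$. The vertex $x$ shows that $P\subsetneq P''$, and the vertex $y$ shows that $Q'\subsetneq Q''$. So $(P'',Q'')$ belongs to $\mathcal T_u$ and lies strictly between a parent and its child, which is impossible.

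Suppose next that $x,\tilde x\in N(Q')$ are adjacent. Choose neighbors $q,\tilde q\in Q'$ of $x,\tilde x$, respectively. As there are no triangles, $q\ne\tilde q$ and $x,\tilde x\notin P'\cup Q'$. Since $P\subsetneq P'$, there are distinct $p,p'\in P'$. The paths $qp\tilde q$, $qp'\tilde q$ and $qx\tilde x\tilde q$ form a twin pentagon. It is induced, because it has diameter two and any further edge would create a triangle. This contradiction shows that $N(Q')$ is independent. The same argument, with two vertices of $Q$, applies to $N(P)$.
\end{IEEEproof}

Now fix an abelian scheme on $G$. We use the usual dual description. Let $W$ be the character group of the group from which the random element is drawn, written additively. Let $W_v$ and $W_0$ be the subgroups of characters that factor through the share of $v$ and through the secret. The joint entropy of any of these variables is the logarithm of the order of the sum of their subgroups. Consequently:
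\begin{itemize}
\item $\log|W_0|=1$ and $\log|W_v|=f(v)$;
\item $W_0\subseteq W_u+W_v$ for each edge $uv$;
\item $W_0\cap\sum_{v\in J}W_v=0$ for each independent set $J$.
\end{itemize}
For an edge $uv$ define the group
$$R_{uv}=\{(a,b)\in W_u\times W_v:\ a+b\in W_0\}.$$
Addition maps $R_{uv}$ onto $W_0$.

Embed $W_0$ in a divisible abelian group $D$. Homomorphisms into $D$ extend from subgroups. So for each independent set $J$ we can fix a homomorphism $g_J:W\to D$ that is the identity on $W_0$ and vanishes on $W_v$ for all $v\in J$. (For a linear scheme one may simply use a linear projection onto $W_0$.)

\begin{lemma}\label{lem:coord}
There are homomorphisms $c_{u,K}:W_u\to D$, for all vertices $u$ and maximal bicliques $K$, such that the following hold for every edge $uv$ and every $(a,b)\in R_{uv}$:
\begin{itemize}
\item[(i)] $c_{u,K}(a)=c_{v,K}(b)$ for every $K$;
\item[(ii)] this value is $0$ unless $uv$ is an edge of $K$;
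\item[(iii)] $\sum_Kc_{u,K}(a)=a+b$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
For the root $K$ of $\mathcal T_u$ let $\varphi_{u,K}=g_{N(u)}$. For any other $K\in\mathcal T_u$ let $\varphi_{u,K}=g_{N(u)}-g_J$, where $J$ is the fringe of $K$ and its parent. On $W_u$ define
$$c_{u,K}=\varphi_{u,K}-\sum_{K'\text{ child of }K}\varphi_{u,K'}$$
for $K\in\mathcal T_u$, and put $c_{u,K}=0$ for all other $K$.

Fix $uv$ and $(a,b)\in R_{uv}$, and write $r=a+b$. For any independent set $J\ni v$ we have $g_J(a)=g_J(r)-g_J(b)=r$. In particular $g_{N(u)}(a)=r$, and likewise $g_{N(v)}(b)=r$.

Suppose $K\in\mathcal T_u$ does not contain the edge $uv$. Then $K$ is not the root, and $v$ lies in the fringe of $K$ and its parent. Hence $\varphi_{u,K}(a)=r-r=0$. The children of $K$ do not contain $uv$ either, so $c_{u,K}(a)=0$. The same argument works at $v$. This proves (i) and (ii) for the bicliques not containing $uv$.

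The remaining ones form a chain $K_i=(P_i,Q_i)$, $1\le i\le j$, with $u\in P_1\subsetneq\dots\subsetneq P_j$. The sequence $K_1,\dots,K_j$ is a path starting at the root of $\mathcal T_u$, and its reverse is a path starting at the root of $\mathcal T_v$. The pair $K_i,K_{i+1}$ has the same fringe in both trees, namely
$$J_i=\bigl(N(Q_{i+1})\setminus P_i\bigr)\cup\bigl(N(P_i)\setminus Q_{i+1}\bigr).$$
Put $\theta_0=0$, $\theta_j=r$, and $\theta_i=g_{J_i}(a)=r-g_{J_i}(b)$ for $0<i<j$. Then for $1\le i\le j$,
$$\varphi_{u,K_i}(a)=r-\theta_{i-1},\qquad \varphi_{v,K_i}(b)=\theta_i .$$
Children outside the chain contribute $0$, so
$$c_{u,K_i}(a)=\theta_i-\theta_{i-1}=c_{v,K_i}(b).$$
This completes (i), and summing over $i$ gives (iii).
\end{IEEEproof}

It remains to pass to leading terms, as in Gaussian elimination.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:laminar}]
List all maximal bicliques of $G$ as $K_1,\dots,K_m$, in any order. For $0\le t\le m$ let $W_v^t$ be the subgroup of $W_v$ on which $c_{v,K_1},\dots,c_{v,K_t}$ all vanish. Put
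$$T_v(t)=\log|W_v^{t-1}/W_v^t|=\log|c_{v,K_t}(W_v^{t-1})|.$$
Then $\sum_tT_v(t)\le f(v)$.

Fix an edge $uv$ and let $R^t=R_{uv}\cap(W_u^t\times W_v^t)$. By (i), the map
$$(a,b)\mapsto c_{u,K_t}(a)=c_{v,K_t}(b)$$
on $R^{t-1}$ has kernel $R^t$. Its image lies in both $c_{u,K_t}(W_u^{t-1})$ and $c_{v,K_t}(W_v^{t-1})$. Thus
$$\log|R^{t-1}/R^t|\le\min\{T_u(t),T_v(t)\}.$$
By (ii) the left side is $0$ unless $uv\in E(K_t)$. By (iii) we have $a+b=0$ on $R^m$. So addition maps $R^0/R^m$ onto $W_0$, and
$$\sum_{t=1}^m\log|R^{t-1}/R^t|\ge\log|W_0|=1.$$
This is (\ref{eq:min}), and Lemma~\ref{lem:round} gives a cover dominated by the scheme. With (\ref{eq:stinson}) we get $\lambda(G)=\mu(G)$.

A graph of girth at least five is laminar, and its complete multipartite subgraphs with an edge are stars. For such a graph $\mu(G)=s(G)$.
\end{IEEEproof}

The theorem fails for general bipartite graphs, as a standard inner product construction shows. Join a point and a line of the projective plane over $\mathbb F_q$ when they are {\em not} incident. Represent them by vectors $x,y\in\mathbb F_q^3$, so that adjacency means $x^{\top}y\ne0$. For a uniform $3\times3$ matrix $Z$ and an independent uniform $\xi\in\mathbb F_q$, give $x^{\top}Z$ to $x$ and $Zy+\xi y$ to $y$. An edge can compute $\xi x^{\top}y$, and hence $\xi$. Given an independent set, let $\Pi$ be a projection onto the span of its line vectors. Replacing $(Z,\xi)$ by $(Z-t\Pi,\xi+t)$ leaves its shares unchanged, so it learns nothing. Thus $\lambda\le3$. By the expander mixing lemma every biclique has $|P||Q|=O(q^3)$, so it has $O(q^{3/2})$ edges per vertex. The graph is $q^2$-regular, whence $\mu=\Omega(\sqrt q)$.

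\section{Information complexity of threshold and chain graphs}\label{sec:threshold}

We now prove Theorem~\ref{thm:threshold}. There are no subgroups to work with, so we reveal shares one at a time and record how much entropy each vertex loses at each step.

Let $G$ be a threshold or chain graph with vertex partition $A\cup B$. Write $A=\{a_1,\dots,a_m\}$ with $N(a_1)\subseteq\dots\subseteq N(a_m)$, and put $A_t=\{a_t,\dots,a_m\}$. We use the following complete multipartite subgraphs.
\begin{itemize}
\item In a chain graph, $K_t$ has the two parts $N(a_t)$ and $A_t$, for $1\le t\le m$.
\item In a threshold graph, for $1\le t\le m$, each vertex of $N(a_t)$ is a part of $K_t$ by itself, and $A_t\cup(B\setminus N(a_t))$ is one further part. In addition, $K_{m+1}$ is the clique on $B$.
\end{itemize}
All their edges belong to $G$, since every vertex of $N(a_t)$ is adjacent to all of $A_t$.

\begin{lemma}\label{lem:reveal}
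For every scheme on $G$ there are numbers $T_v(t)\ge0$ that satisfy (\ref{eq:min}) for these subgraphs and have $\sum_tT_v(t)\le f(v)$.
\end{lemma}
\begin{IEEEproof}
Let $F_t=\{a_1,\dots,a_t\}$ for $0\le t\le m$, and let $F_{m+1}=A\cup B$. Define
$$T_v(t)=H(v\mid F_{t-1},\xi)-H(v\mid F_t,\xi).$$
These numbers are nonnegative, and their sum over $t$ is at most $f(v)$.

Fix an edge $uv$ and put
$$\gamma_t=I(u;v\mid F_t,\xi)=H(u\mid F_t,\xi)-H(u\mid v,F_t,\xi).$$
The last entropy does not increase with $t$, so $\gamma_{t-1}-\gamma_t\le T_u(t)$. By symmetry,
\begin{equation}\label{eq:drop}
 \gamma_{t-1}-\gamma_t\le\min\{T_u(t),T_v(t)\}.
\end{equation}

Let $p$ be the first index such that $a_p$ is adjacent to $u$ or $v$; if there is none, let $p=m+1$. Let $q$ be the first index such that $F_q$ contains $u$ or $v$. Then $p\le q$ and $\gamma_q=0$. The sets $F_{p-1}\cup\{u\}$ and $F_{p-1}\cup\{v\}$ are independent, so $\gamma_{p-1}\ge1$ by Lemma~\ref{lem:edge}. Summing (\ref{eq:drop}) gives
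$$\sum_{t=p}^q\min\{T_u(t),T_v(t)\}\ge1.$$

It remains to check that $uv\in E(K_t)$ for $p\le t\le q$. If one endpoint is in $A$, say $u=a_q$, then $u\in A_t$ and $v\in N(a_p)\subseteq N(a_t)$. Otherwise $G$ is a threshold graph and $u,v\in B$. For $p\le t\le m$ one endpoint lies in $N(a_t)$ and is a part of $K_t$ by itself. For $t=m+1$ the edge lies in the clique $K_{m+1}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:threshold}]
Lemmas~\ref{lem:reveal} and \ref{lem:round} give the cover, and (\ref{eq:stinson}) gives the equalities. We estimate $\mu$ by the familiar dyadic arguments for covering a triangular matrix.

For the upper bound, let $G$ have $n$ vertices. Number them $0,\dots,n-1$ so that $b\in B$ is adjacent to $a\in A$ exactly when $b$ comes before $a$. Let $L=\lceil\log_2n\rceil$. Add a common shift from $\{0,\dots,2^L-1\}$ to all numbers, and write the results with $L+1$ binary digits. For each binary word $w$, take the biclique between the vertices of $B$ beginning with $w0$ and the vertices of $A$ beginning with $w1$, if both sets are nonempty. These bicliques cover all edges between $A$ and $B$.

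Now average over the shifts. The last $L$ digits of each vertex are uniform, so each vertex has weight at most $L/2+1$. In the threshold case add the clique $B$ with weight $1$. Hence $\mu(G)\le L/2+2$.

For the lower bound, let $B=\{b_1,\dots,b_m\}$ be independent or a clique, and join $a_i$ to $b_j$ when $j\le i$. Mark the edge $a_ib_j$ if $i-j+1$ is a power of two. The number of marked edges is
$$\sum_{0\le t\le\log_2m}(m-2^t+1)\ge m\log_2m-2m.$$

Let $K$ be a complete multipartite subgraph meeting $A$, and let $p$ be the least index with $a_p\in V(K)$. The vertices of $K$ in $A$ lie in one part, so every edge $a_ib_j$ of $K$ has $j\le p\le i$. For a marked edge, the positive numbers $i-p+\frac12$ and $p-j+\frac12$ add up to some $2^t$. The larger one lies in $[2^{t-1},2^t)$; charge the edge to the corresponding endpoint, breaking ties arbitrarily. That endpoint determines $t$, and hence the edge. So $K$ has at most $|V(K)|$ marked edges.

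It follows that in any cover the $2m$ vertex weights add up to at least the number of marked edges. Thus $\mu(G)\ge\frac12\log_2m-1$.
\end{IEEEproof}

\section{Algorithms}\label{sec:alg}

Let $G$ be a laminar, threshold or chain graph on $n$ vertices, and let the $K_t$ be the subgraphs used in the corresponding proof. Consider minimizing $\max_v\sum_tT_v(t)$ subject to $T_v(t)\ge0$ and (\ref{eq:min}). After introducing a variable for the maximum and one for each minimum, this is a linear program.

Its value is at least $\mu(G)$ by Lemma~\ref{lem:round}. Its value is at most $\lambda(G)$, because our proofs turn every linear scheme into a feasible solution. By (\ref{eq:stinson}) it equals both.

The program has polynomial size. For threshold and chain graphs we listed at most $n$ subgraphs. In a laminar graph, let $(P,Q)$ be a maximal biclique, and pick $u\in P$ and $v\in Q$. Each set $N(u)\cap N(x)$ with $x\in P$ is a side of a maximal biclique through $uv$. These sets are nested by Lemma~\ref{lem:chain}, and $Q$ is their intersection, so $Q$ is one of them. Hence there are at most $n^2$ maximal bicliques, and they can be listed by trying all pairs $u,x$.

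Thus $\lambda(G)$ for laminar graphs, and $\sigma(G)$ for threshold and chain graphs, can be computed in polynomial time. A rational optimal solution gives an optimal cover through Lemma~\ref{lem:round}, and Stinson's construction turns this cover into a linear scheme attaining the optimum. The length of its secret is a common denominator of the weights. In contrast with the case of trees \cite{ct}, we do not claim a polynomial bound on this length.

\end{document}
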